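\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Real}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Dbox}{D^{\Box}_p(S)}

\begin{document}

\title{A Direct Proof of the Average Case Error Formula\\
for Quasi-Monte Carlo Feature Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Avron, Sindhwani, Yang and Mahoney on
Quasi-Monte Carlo feature maps. It states that the mean square error of the
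kernel approximation over a box is an explicit multiple of the squared
\emph{box discrepancy}. We prove it from the definitions with one elementary
integral and one application of Fubini's theorem to a bounded function. The
proof does not use the Riesz representation theorem, vector-valued
integration, Plancherel's theorem, or the reproducing property. It covers
every spectral density and every point set, and gives the exact constant.
The identity and the Fourier description behind it are known; our
contribution is the shorter derivation.
\end{abstract}

\section{Introduction}

Kernel methods become expensive on large datasets because they work with the
kernel values of all pairs of examples. Fourier feature maps
\citep{RR07} avoid this cost for shift-invariant kernels, which Bochner's
theorem represents as Fourier integrals. Suppose that
\[
k(\x,\z)=\int_{\R^d}e^{-i(\x-\z)^T\w}p(\w)\,d\w
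\]
for a probability density $p$. Any sequence $S=\{\w_1,\dots,\w_s\}$ in $\R^d$
gives a feature map
$\hat\Psi_S(\x)=s^{-1/2}[e^{-i\x^T\w_1},\dots,e^{-i\x^T\w_s}]$, and
\[
k(\x,\z)\approx\langle\hat\Psi_S(\x),\hat\Psi_S(\z)\rangle_{\mathbb{C}^s}
=\frac1s\sum_{l=1}^s e^{-i(\x-\z)^T\w_l}.
\]
The error here is that of a quadrature rule applied to the integrand
$f_\uu(\w)=e^{-i\uu^T\w}$, where $\uu=\x-\z$.

\citet{ASYM14} proposed choosing $S$ by Quasi-Monte Carlo (QMC) methods. They
measure the quality of $S$ by its box discrepancy, which is the norm of a
certain residual function in a space of bandlimited functions. Their main
result, the Average Case Error theorem, says that the squared quadrature
error for $f_\uu$, averaged over $\uu$ in a box, is a constant times the
squared discrepancy. The apparent obstacle is that the integrands $f_\uu$ are
not square integrable, so they lie outside the space in which the discrepancy
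is measured.

Our aim is to prove this theorem with as little machinery as possible. The
norm in question is defined through the coefficient that expresses a function
as a superposition of the $f_\uu$. It is therefore enough to write the
residual as such a superposition. When we do so, the coefficient of $f_\uu$
is, up to conjugation and a constant, the signed quadrature error for $f_\uu$.
This one formula shows that the residual belongs to the space and also gives
its norm.

Section~\ref{sec:pre} reviews earlier proofs and gives the definitions. In
Section~\ref{sec:theory} we state the theorem and its consequences, and
compare our argument with the earlier ones. The complete proof of the theorem
is Appendix~\ref{app:main}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Vectors are set in boldface, $u_j$ is the $j$-th coordinate of $\uu$, and a
bar denotes complex conjugation. Inner products are linear in the first
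argument. We fix $\bb\in(0,\infty)^d$ and let
$\Box\bb=\prod_{j=1}^d[-b_j,b_j]$. We also fix a probability density $p$ on
$\R^d$ and a sequence $S=\{\w_1,\dots,\w_s\}$ in $\R^d$. Both are arbitrary.
For a bounded Borel function $f:\R^d\to\mathbb{C}$, the signed and absolute
integration errors are
\begin{equation}\label{eq:L}
L[f]=\int_{\R^d}f(\x)p(\x)\,d\x-\frac1s\sum_{l=1}^sf(\w_l),
\qquad \epsilon_{S,p}[f]=|L[f]|.
\end{equation}
We write $f_\uu(\x)=e^{-i\uu^T\x}$ and $\eta(\uu)=L[f_\uu]$. The function
$\eta$ is continuous by dominated convergence, and $|\eta|\le2$.

\subsection{Related Work}\label{sec:related}

We know of three routes to the theorem. The original proof of \citet{ASYM14}
places the residual in the Hilbert space by the Riesz representation theorem.
It then shows that convolution with the sinc kernel reproduces $f_\uu$,
exchanges two integrals to identify the error with the Fourier transform of
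the residual, and concludes with Plancherel's theorem. The convolution is not
absolutely convergent, so that exchange needs more justification than Fubini's
theorem provides. Our proof rests on the same relation between the error and
the residual, but obtains it in the opposite direction, by integrating over
the bounded box.

A shorter route predates the theorem. \citet[Corollary~4]{SGFSL10} show that
the maximum mean discrepancy for a bounded continuous shift-invariant kernel
is the $L_2$ distance between characteristic functions, weighted by the
spectral measure of the kernel. The Average Case Error theorem is the case of
the sinc kernel. Their proof constructs the kernel mean by the Riesz theorem,
expands its squared norm as a double integral of the kernel, inserts Bochner's
representation, and applies Fubini's theorem. See also
\citet[Section~6.1]{KHSS18}.

The third route works in a feature space. \citet[Section~2.2]{Bach17}
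describes a reproducing kernel Hilbert space (RKHS) by superpositions of
features. In his Section~3.2 he turns a quadrature error into an $L_2$ norm by
moving an isometry through a Hilbert-space-valued integral. For Fourier
features, \citet[Sections~2.2 and~2.4]{Peg26} defines the discrepancy by such
an integral, uses the double integral formula to see that it does not depend
on the choice of feature space, and evaluates it by Fubini's theorem. This
route is the closest to ours, which can be viewed as a scalar version of it.

Two further ideas that we use are standard. The Fourier transform of a kernel
mean is the spectrum of the kernel times a conjugated characteristic function;
see \citet{SGFLS08}. Also, a quadrature rule that is accurate for exponentials
is accurate for their superpositions; see, e.g., \citet[Section~5]{Gre18}.

\subsection{Box Discrepancy: an Overview}

The following definitions are those of \citet{ASYM14}.

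\begin{definition}[Paley-Wiener Space]\label{def:pw}
The space $PW_\bb$ consists of the functions
\begin{equation}\label{eq:rep}
f(\y)=\int_{\Box\bb}\hat f(\uu)\,e^{-i\uu^T\y}\,d\uu,
\qquad \hat f\in L_2(\Box\bb),
\end{equation}
with the inner product
$\langle f,g\rangle_{PW_\bb}=(2\pi)^d\langle\hat f,\hat g\rangle_{L_2(\Box\bb)}$.
We call $\hat f$ the coefficient of $f$.\footnote{The arXiv text of
\citet{ASYM14} prints the factor as $(2\pi)^{2d}$. This is a misprint. Their
proof uses $(2\pi)^d$, and this is the only factor for which their kernel is
reproducing; see Corollary~\ref{cor:rkhs}.}
\end{definition}

The definition makes sense because $f$ determines $\hat f$. Indeed, the values
of $f$ on the lattice $\prod_j(\pi/b_j)\mathbb{Z}$ are, up to a constant, the
Fourier series coefficients of $\hat f$. Remark~\ref{rem:unique} explains how
to do without this fact.

\begin{definition}[Box Discrepancy]\label{def:box}
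Let
\[
\sinc_\bb(\x,\y)=\prod_{j=1}^d\frac{\sin(b_j(x_j-y_j))}{\pi(x_j-y_j)},
\]
where the $j$-th factor is $b_j/\pi$ if $x_j=y_j$. The \emph{residual} of $S$
is the function
\[
r_S(\y)=L[\sinc_\bb(\cdot,\y)]
=\int_{\R^d}\sinc_\bb(\x,\y)p(\x)\,d\x-\frac1s\sum_{l=1}^s\sinc_\bb(\w_l,\y),
\]
and the \emph{box discrepancy} of $S$ is $\Dbox=\|r_S\|_{PW_\bb}$.
\end{definition}

We do not assume that $r_S\in PW_\bb$. This is part of what we prove.

\section{Theoretical Analysis of the Average Case Error}\label{sec:theory}

All statements in this section are proved in Appendix~\ref{app}. We begin with
the main theorem of \citet{ASYM14}, stated together with the formula that
proves it.

\begin{theorem}[Average Case Error]\label{thm:main}
The residual $r_S$ belongs to $PW_\bb$, and its coefficient is
$\hat r_S=(2\pi)^{-d}\,\overline{\eta}$. If $\uu$ is uniformly distributed on
$\Box\bb$, then
\begin{equation}\label{eq:main}
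\mathbb{E}_{\uu}\left[\epsilon_{S,p}[f_\uu]^2\right]
=\frac{\pi^d}{\prod_{j=1}^db_j}\,\Dbox^2 .
\end{equation}
\end{theorem}

\citet{ASYM14} develop the RKHS theory of the discrepancy before they prove
the theorem. In our order it comes afterwards. The next corollary shows in
particular that \eqref{eq:main} holds for each of the usual ways of defining
the discrepancy.

\begin{corollary}[Equivalent Forms of the Discrepancy]\label{cor:rkhs}
The space $PW_\bb$ is an RKHS with kernel $\sinc_\bb$. The box discrepancy is
the worst-case error over its unit ball,
\begin{equation}\label{eq:worst}
\Dbox=\max_{\|f\|_{PW_\bb}\le1}\epsilon_{S,p}[f],
\end{equation}
and it satisfies
\begin{align}
\Dbox^2={}&\int_{\R^d}\int_{\R^d}\sinc_\bb(\x,\y)p(\x)p(\y)\,d\x\,d\y
-\frac2s\sum_{l=1}^s\int_{\R^d}\sinc_\bb(\w_l,\x)p(\x)\,d\x\nonumber\\
&+\frac1{s^2}\sum_{l,m=1}^s\sinc_\bb(\w_l,\w_m).\label{eq:three}
\end{align}
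\end{corollary}

The argument needs neither equal weights nor a product density. It thus also
covers weighted sequences, and kernels such as the Mat\'ern kernel.

\begin{corollary}[Weighted Sequences]\label{cor:weights}
Replace the weights $1/s$ in $L$, and hence in $\epsilon_{S,p}$, $\eta$ and
$r_S$, by any real numbers $\xi_1,\dots,\xi_s$. Then Theorem~\ref{thm:main}
still holds. Moreover, with $\varphi(\uu)=\int e^{i\uu^T\x}p(\x)\,d\x$,
\begin{align}
\Dbox^2={}&(2\pi)^{-d}\int_{\Box\bb}|\varphi(\uu)|^2\,d\uu
-2(2\pi)^{-d}\sum_{l=1}^s\xi_l\Real\int_{\Box\bb}
\varphi(\uu)e^{-i\uu^T\w_l}\,d\uu\nonumber\\
&+\sum_{l,m=1}^s\xi_l\xi_m\sinc_\bb(\w_l,\w_m).\label{eq:char}
\end{align}
\end{corollary}

For a product density the integrals in \eqref{eq:char} factor over the
coordinates. This gives the explicit discrepancy formula of
\citet{ASYM14}.\footnote{Their arXiv text has $\pi^{-d}$ in place of
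$(2\pi)^{-d}$ in the first term, although their Gaussian special case has the
correct constant. It also has the opposite sign in the exponent of the second
term, which makes no difference for symmetric densities.}

\begin{remark}\label{rem:unique}
No difficulty is hidden in the uniqueness of coefficients. One can define
$\|f\|_{PW_\bb}$ as the infimum of $(2\pi)^{d/2}\|\hat f\|_{L_2(\Box\bb)}$
over all representations \eqref{eq:rep} of $f$, as in
\citet[Section~2.2]{Bach17}. Theorem~\ref{thm:main} then follows from Fubini's
theorem and the Cauchy-Schwarz inequality, with no result from Fourier
analysis.
\end{remark}

\paragraph{Comparison With Earlier Proofs.\\}
Starting from Definitions~\ref{def:pw} and~\ref{def:box}, a proof has to show
that $r_S$ lies in $PW_\bb$ and has to evaluate its norm. Each route in
Section~\ref{sec:related} uses the Fourier integral for the sinc kernel, or
its inverse, together with an exchange of integrals. Table~\ref{tab} lists
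what each needs in addition when it is applied to the present setting. Our
proof needs nothing more. It does not even use that $PW_\bb$ is complete or
has a reproducing kernel.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.26\textwidth}|p{0.24\textwidth}|p{0.39\textwidth}}
Route & To show $r_S\in PW_\bb$ & To evaluate $\|r_S\|_{PW_\bb}$\\ \hline
\citet{ASYM14} & RKHS structure, Riesz theorem
 & Conditionally convergent convolution, Plancherel's theorem\\ \hline
\citet{SGFSL10} & RKHS structure, Riesz theorem
 & Expansion of the squared norm into a double integral of the kernel\\ \hline
\citet{Bach17}, \citet{Peg26} & Hilbert-space-valued integral
 & Transfer of that integral to the feature space, and its pointwise
   evaluation there\\ \hline
This paper & Definition~\ref{def:pw} & Definition~\ref{def:pw}
\end{tabular}
\caption{Ingredients needed beyond the sinc integral and an exchange of
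integrals.}
\label{tab}
\end{table}

The second and third routes are already short, so the saving over them is
smaller than the saving over the first. The saving comes from using the
definition of the discrepancy as a norm. If \eqref{eq:three} were taken as the
definition, the last step of \citet{SGFSL10} would also give \eqref{eq:main}
with a single exchange of integrals, but it would not identify that quantity
as a norm or as a worst-case error.

\section{Conclusion and Future Work}

The Average Case Error theorem holds because the quadrature errors of the
exponentials are, up to conjugation and scaling, the coefficient of the
residual. Once the residual is written in the form \eqref{eq:rep}, the theorem
is the definition of its norm, and the worst-case interpretation and explicit
formulas follow in a few lines. The identity does not say how small the box
discrepancy of $s$ points can be, or how to find the best points. Those
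questions require other methods.

\appendix
\section{Technical Details}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $b>0$ and real $t$ we have
$\frac1{2\pi}\int_{-b}^be^{iut}\,du=\frac{\sin(bt)}{\pi t}$, with the value
$b/\pi$ at $t=0$. Taking the product over the coordinates gives
\begin{equation}\label{eq:sinc}
\sinc_\bb(\x,\y)=(2\pi)^{-d}\int_{\Box\bb}
\overline{f_\uu(\x)}\,e^{-i\uu^T\y}\,d\uu .
\end{equation}
Apply $L$ in the variable $\x$. The integrand is continuous with modulus one,
and both $p(\x)\,d\x$ and Lebesgue measure on $\Box\bb$ are finite. So $L$
passes under the integral sign, by Fubini's theorem for the first term in
\eqref{eq:L} and by linearity for the second. Since $p$ and the weights are
real, $L[\overline{f_\uu}]=\overline{\eta(\uu)}$. Hence
\begin{equation}\label{eq:key}
r_S(\y)=\int_{\Box\bb}(2\pi)^{-d}\,\overline{\eta(\uu)}\,e^{-i\uu^T\y}\,d\uu
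\qquad\text{for all }\y\in\R^d.
\end{equation}
As $\eta$ is bounded, this is a representation of the form \eqref{eq:rep}.
Thus $r_S\in PW_\bb$ with $\hat r_S=(2\pi)^{-d}\overline\eta$. By the
definition of the norm, and because $\Box\bb$ has volume $2^d\prod_jb_j$,
\begin{equation}\label{eq:norm}
\Dbox^2=(2\pi)^{-d}\int_{\Box\bb}|\eta(\uu)|^2\,d\uu
=\frac{\prod_{j=1}^db_j}{\pi^d}\,
\mathbb{E}_\uu\left[\epsilon_{S,p}[f_\uu]^2\right].
\end{equation}
This is \eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:rkhs}}

The map $f\mapsto(2\pi)^{d/2}\hat f$ is an isometry onto $L_2(\Box\bb)$, so
$PW_\bb$ is a Hilbert space. By \eqref{eq:sinc}, the function
$\sinc_\bb(\x,\cdot)$ lies in $PW_\bb$ and has coefficient
$\uu\mapsto(2\pi)^{-d}e^{i\uu^T\x}$. Therefore
\[
\langle f,\sinc_\bb(\x,\cdot)\rangle_{PW_\bb}
=\int_{\Box\bb}\hat f(\uu)e^{-i\uu^T\x}\,d\uu=f(\x),
\]
which is the reproducing property.

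Let $f$ be given by \eqref{eq:rep}. The box has finite volume, so $\hat f$ is
integrable. Hence $f$ is bounded and continuous, and Fubini's theorem gives
\begin{equation}\label{eq:super}
L[f]=\int_{\Box\bb}\hat f(\uu)\,\eta(\uu)\,d\uu .
\end{equation}
By Theorem~\ref{thm:main}, the right side equals
$\langle f,r_S\rangle_{PW_\bb}$. The Cauchy-Schwarz inequality now gives
\eqref{eq:worst}. The maximum is attained at $r_S/\|r_S\|_{PW_\bb}$ if
$r_S\ne0$, and both sides vanish otherwise. Finally, the choice $f=r_S$ gives
$\Dbox^2=L[r_S]$. Writing out $L$ and $r_S$, and using the symmetry of
$\sinc_\bb$, we obtain \eqref{eq:three}. \qed

\subsection{Proof of Corollary~\ref{cor:weights}}

The proof of Theorem~\ref{thm:main} used only that the weights are real and
that $\eta$ is bounded. Here $|\eta|\le1+\sum_l|\xi_l|$, so the proof applies
unchanged. We have
$\overline{\eta(\uu)}=\varphi(\uu)-\sum_l\xi_le^{i\uu^T\w_l}$, and so
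\[
|\eta(\uu)|^2=|\varphi(\uu)|^2
-2\sum_{l=1}^s\xi_l\Real\left(\varphi(\uu)e^{-i\uu^T\w_l}\right)
+\sum_{l,m=1}^s\xi_l\xi_me^{i\uu^T(\w_l-\w_m)}.
\]
Substituting this into \eqref{eq:norm} and integrating the last sum by
\eqref{eq:sinc} gives \eqref{eq:char}. \qed

\subsection{Proof of Remark~\ref{rem:unique}}

The derivations of \eqref{eq:key} and \eqref{eq:super} do not use uniqueness.
By \eqref{eq:key}, the function $g_0=(2\pi)^{-d}\overline\eta$ is a coefficient
of $r_S$. Let $g\in L_2(\Box\bb)$ be any other. Applying \eqref{eq:super} to
both representations gives
\[
\langle g,g_0\rangle_{L_2(\Box\bb)}=(2\pi)^{-d}L[r_S]
=\|g_0\|_{L_2(\Box\bb)}^2 .
\]
By the Cauchy-Schwarz inequality,
$\|g\|_{L_2(\Box\bb)}\ge\|g_0\|_{L_2(\Box\bb)}$. The infimum is therefore
attained at $g_0$, and \eqref{eq:norm} follows as before. \qed

\end{document}
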